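\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\pred}{\hat{p}}
\newcommand{\E}{\mathbb{E}}

\title{Binary Search with Distributional Predictions,\\ One Key at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that we search a sorted array for a key drawn from an unknown distribution $p$, guided by a predicted distribution $\pred$. Dinitz, Im, Lavastida, Moseley, Niaparast, and Vassilvitskii showed that $O(1+H(p)+\log(1+\eta))$ comparisons suffice in expectation, where $H(p)$ is the entropy of $p$ and $\eta$ is the earth mover's distance from $p$ to $\pred$. We give a proof that consists of a union bound and Markov's inequality. For a simplified form of their algorithm, a key that survives $t$ rounds has probability at most $(1+\eta)/2^t$. Hence \emph{every} key $i$ is found within $4\log((1+\eta)/p_i)+4$ comparisons, and their bound follows by taking the expectation. The same inequality gives a short proof of their theorem exactly as stated, for their unmodified algorithm, and extends at once to several predictions.
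\end{abstract}

\section{Introduction}

An algorithm with predictions receives advice about its input, typically from a learned model. It should profit when the advice is accurate and lose little when it is not~\cite{LV21,MV22}. The standard first example is search in a sorted array. Given a guess of the target's position, one probes at doubling distances from the guess~\cite{BY76}, and the cost is logarithmic in the error. Both the algorithm and its analysis take a few lines.

Learned models often output a distribution rather than a single position. Dinitz et al.~\cite{DIL24} therefore studied search when the target is drawn from an unknown distribution $p$ and the algorithm sees only a prediction $\pred$. Their main theorem~\cite[Theorem~1]{DIL24} says that an algorithm alternating between median queries and searches near the ends of the current range has expected cost at most
\begin{equation}\label{eq:goal}
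4H(p)+8\max(\log\eta+2,\,1)+8,
\end{equation}
where $H(p)$ is the entropy of $p$ and $\eta$ is the earth mover's distance (EMD) between $p$ and $\pred$.

Since $\eta$ is an average over all keys, the existing proofs of such bounds~\cite{DIL24,DD26,Dong} assign an error to each key and then combine these errors by convexity. Is this accounting needed, or can the distributional result be proved as directly as the result for a single guess?

\subsection{Our Results and Contributions}

We show that each key can be analyzed on its own. The apparent obstacle is that a key of probability $p_i$ may lie at distance about $\eta/p_i$ from all predicted mass, which can be far more than $\eta$. But searching that far costs only on the order of $\log\eta+\log(1/p_i)$, and the second term averages to the entropy, which we are paying anyway.

\paragraph{Main proof.} In Section~\ref{sec:alg} we simplify the algorithm of~\cite{DIL24} so that each round makes one median query and two endpoint queries. A one-line estimate shows that a key surviving $t$ rounds has $p_i\le(1+\eta)/2^t$. This gives a guarantee for each individual key, and an expected cost of at most
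\[
4H(p)+4\log(1+\eta)+4,
\]
which is smaller than~\eqref{eq:goal} for all $p$ and $\pred$ (Theorem~\ref{thm:main}). The proof uses no partition of the keys, no auxiliary distribution, and no convexity.

\paragraph{The original algorithm.} The theorem of~\cite{DIL24} concerns one specific algorithm, so in Section~\ref{sec:original} we also prove~\eqref{eq:goal} for that algorithm without changing it (Theorem~\ref{thm:original}). All keys are again covered by a single inequality. Here we use Jensen's inequality once, to obtain the stated constants.

\paragraph{Lower bound.} Simplicity has a price in the leading constant. Section~\ref{sec:lower} shows that a per-key guarantee in terms of $p_i$ and $\eta$ needs a coefficient of at least $2$ on $\log(1/p_i)$, whereas coefficient $1$ is possible in expectation~\cite{Dong}.

\paragraph{Portfolios of predictions.} With $m$ predictions, the main proof goes through with $m+\eta^*$ in place of $1+\eta$, where $\eta^*$ is the smallest of their errors (Section~\ref{sec:portfolio}). The overhead is an additive $O(\log m)$, compared with a factor of $\log m$ in~\cite{DIL24}.

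\subsection{Other Related Work}

The two ingredients of the algorithm are classical: median queries go back to Knuth~\cite{Knuth71} and Mehlhorn~\cite{Meh75}, and doubling search to Bentley and Yao~\cite{BY76}. The idea of interleaving them is due to Dinitz et al.~\cite{DIL24}. So is the observation that a key deep inside a range of small predicted mass forces mass to be transported far. Their proof splits the keys into two classes, according to whether the last iteration exceeds $\log\log(4/p_i)$. It charges one class to the entropy, sums transport costs over the other, and applies Jensen's inequality followed by a further case distinction. Dinitz and Dong~\cite{DD26} follow the same plan for search on trees. Our contribution is to read the transport observation as an upper bound on a single $p_i$, which makes these later steps unnecessary.

The simplest earlier proof that we know is by Dong~\cite{Dong}, who obtains the sharper bound $H(p)+\log(\eta+2)+2\log\log(\eta+2)+2$ with a different algorithm. It convolves $\pred$ with a heavy-tailed kernel and runs median search on the result. The analysis estimates the kernel's normalizing constant, checks that an associated cost function is concave, bounds the convolution from below through a coupling, and applies Jensen's inequality twice. If one wants only~\eqref{eq:goal}, an inverse-square kernel shortens the calculus, but the convolution and the averaging argument remain. Our main proof needs none of these steps. It does not recover Dong's constants.

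Closest in spirit is the analysis of \textsc{Coarse Greedy} by Megow, Stein, and Verschae~\cite{MSV26}. They too argue that a key surviving many median queries has small probability, so that the entropy pays for the rest of its search. In their setting the error is measured in Kolmogorov distance, a bound on it is given to the algorithm, and the guarantee is an approximation ratio.

\section{Preliminaries}

The keys are $a_1<\dots<a_n$, and the target $a$ equals $a_i$ with probability $p_i$. The algorithm is given a distribution $\pred$ on $[n]$ and knows nothing about $p$. A comparison with $a_k$ reveals whether $a<a_k$, $a=a_k$, or $a>a_k$, and a search ends at the first equality. We write $C(a_i)$ for the number of comparisons made when $a=a_i$, so the expected query complexity is $\sum_i p_iC(a_i)$. Logarithms are to base $2$, sums over keys omit those with $p_i=0$, and $H(p)=\sum_i p_i\log(1/p_i)$.

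The EMD $\eta$ is the minimum of $\E|X-Y|$ over jointly distributed $X\sim p$ and $Y\sim\pred$. For the analysis we fix a pair $(X,Y)$ attaining this minimum.

For $I\subseteq[n]$ let $\pred(I)=\sum_{j\in I}\pred_j$. A \emph{median} of a range $[\ell,r]$ is an index $k\in[\ell,r]$ such that $\pred([\ell,k-1])$ and $\pred([k+1,r])$ are both at most $\frac12\pred([\ell,r])$. One always exists: take the first $k\in[\ell,r]$ with $\pred([\ell,k])\ge\frac12\pred([\ell,r])$. A \emph{bisection step} compares $a$ with the key at any median and, unless they are equal, keeps the side containing $a$. It thus at least halves the predicted mass of the range. Finally, ordinary binary search on fewer than $2^t$ keys takes at most $t$ comparisons.

\section{Algorithm}\label{sec:alg}

The algorithm maintains a range containing the target, initially $[1,n]$. Round $t=1,2,\dots$ has two steps.

\begin{itemize}
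\item \textbf{Bisection.} Perform one bisection step.
\item \textbf{Endpoints.} Consider the block of the first $2^t-1$ keys of the range and the block of its last $2^t-1$ keys. (If the range has fewer keys, each block is the whole range.) Using one comparison per block, test whether it contains $a$. If one does, finish by ordinary binary search on it. Otherwise remove both blocks from the range.
\end{itemize}

The search ends at the latest in the first round with $2^t>n$.

\subsection{Analysis}

\begin{theorem}\label{thm:main}
The algorithm finds every key $a_i$ with $p_i>0$ using
\[
C(a_i)\le 4\log\frac{1+\eta}{p_i}+4
\]
comparisons. In particular, its expected query complexity is at most $4H(p)+4\log(1+\eta)+4$.
\end{theorem}

The intuition is that a key which survives many rounds sits deep inside a range of little predicted mass. When we transport $p$ to $\pred$, little of this key's mass can stay in the range, because there is no room for it. Little can leave, because leaving is expensive. So the key had little mass to begin with.

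\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that the search for $a_i$ ends in round $t+1$. It makes at most three comparisons per round and at most $t+1$ in the final binary search, so $C(a_i)\le4t+4$. It therefore suffices to show that $p_i\le(1+\eta)/2^t$, which is trivial for $t=0$.

For $t\ge1$, let $I$ be the range just after the bisection step of round $t$. There have been $t$ bisection steps, so $\pred(I)\le2^{-t}$. Both endpoint tests of this round failed, so $I$ contains at least $2^t-1$ indices on each side of $i$. Thus if $X=i$, then either $Y\in I$ or $|X-Y|\ge2^t$. By the union bound and Markov's inequality,
\begin{equation}\label{eq:key}
p_i=\Pr[X=i]\le\Pr[Y\in I]+\Pr\bigl[|X-Y|\ge2^t\bigr]\le\frac{1}{2^t}+\frac{\eta}{2^t}.
\end{equation}
This proves the bound on $C(a_i)$. Multiplying it by $p_i$ and summing gives the bound on the expectation.
\end{proof}

To compare with~\eqref{eq:goal}, note that $\frac32+\eta=\frac34\cdot2+\frac14\cdot4\eta\le\max(4\eta,2)$, that is,
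\begin{equation}\label{eq:compare}
\log\bigl(\tfrac32+\eta\bigr)\le\max(\log\eta+2,\,1).
\end{equation}
So the bound of Theorem~\ref{thm:main} is below~\eqref{eq:goal} for every $\eta\ge0$.

\subsection{Analysis of the Original Algorithm}\label{sec:original}

The algorithm of Dinitz et al.~\cite{DIL24} uses a faster schedule. It starts from $[1,n]$, and in iteration $k=0,1,\dots$ it first performs $2^k$ bisection steps. With $[\ell,r]$ the resulting range and $w=\min(2^{2^k},r-\ell)$, it then spends two comparisons testing whether the target's index is in $[\ell,\ell+w]$ or $[r-w,r]$. If so, it finishes by ordinary binary search on that block. Otherwise it continues with the range $[\ell+w+1,r-w-1]$.

\begin{theorem}\label{thm:original}
The algorithm of Dinitz et al.\ has expected query complexity at most $4H(p)+8\log(\sqrt2+\eta)+2$. By~\eqref{eq:compare}, this is less than~\eqref{eq:goal}.
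\end{theorem}

We repeat the argument above, now applying Markov's inequality conditionally on $X=i$. This refinement is needed only to get the constant $4$ in front of the entropy.

\begin{proof}
Fix $i$ with $p_i>0$ and let $\delta_i=\E\bigl[|X-Y|\bigm|X=i\bigr]$. Suppose that the search for $a_i$ ends in iteration $k$, and put $d=2^{2^{k-1}}$. We count the bisection steps, the endpoint tests, and a binary search on at most $2^{2^k}+1$ keys. Since $2k\le2^k$,
\[
C(a_i)\le(2^{k+1}-1)+2(k+1)+(2^k+1)\le4\cdot2^k+2=8\log d+2.
\]

If $k\ge1$, let $I$ be the range just before the endpoint tests of iteration $k-1$. There have been $2^k-1$ bisection steps, so $\pred(I)\le2/d^2$. Both tests failed, so the blocks were not all of $I$. Hence $w=d$ in that iteration, and $I$ contains more than $d$ indices on each side of $i$. As in~\eqref{eq:key},
\[
p_i\le\Pr[Y\in I]+\Pr\bigl[X=i,\ |X-Y|\ge d\bigr]\le\frac{2}{d^2}+\frac{p_i\delta_i}{d}.
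\]
The resulting bound on $p_i$ also holds for $k=0$, where $2/d^2=1$. It rearranges to $d(d-\delta_i)\le2/p_i$. The smaller factor $d-\delta_i$ is then at most $\sqrt{2/p_i}$, so $d\le(\sqrt2+\delta_i)/\sqrt{p_i}$ and
\[
C(a_i)\le4\log(1/p_i)+8\log(\sqrt2+\delta_i)+2.
\]
Now take the expectation over $i\sim p$, using Jensen's inequality and $\sum_ip_i\delta_i=\eta$.
\end{proof}

\subsection{Lower Bound for Individual Keys}\label{sec:lower}

The expected cost in Theorem~\ref{thm:main} is optimal up to constant factors in the worst case~\cite{DIL24}. The next example, which the proofs above do not use, explains why a per-key bound in terms of $p_i$ and $\eta$ cannot also give the optimal constant of~\cite{Dong}. Its prediction is evenly spaced, as in the lower bound of that paper.

\begin{proposition}
Let $n=s^2$ for an integer $s\ge1$. For every deterministic algorithm there are $\pred$, $p$, and $i$ with $\eta<1$, $p_i=1/s$, and $C(a_i)>2\log(1/p_i)$.
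\end{proposition}

\begin{proof}
Let $\pred$ be uniform on $\{s,2s,\dots,s^2\}$. Given $\pred$, the algorithm finds at most $2^c-1$ keys within $c$ comparisons, since each unsuccessful comparison has two possible outcomes. So some key has $C(a_i)>\log n=2\log s$. Obtain $p$ from $\pred$ by moving the atom at $s\lceil i/s\rceil$ to $i$. This moves mass $1/s$ a distance less than $s$, so $p_i=1/s$ and $\eta<1$.
\end{proof}

\section{A Portfolio of Predictions}\label{sec:portfolio}

Now suppose that we receive $m$ predicted distributions. Let $\pred^*$ be one that is closest to $p$ in EMD, and let $\eta^*$ be its distance. The algorithm does not know which prediction this is. We use the standard device of mixing, and run the algorithm of Theorem~\ref{thm:main} on the average $\pred$ of all $m$ predictions.

\begin{theorem}
This algorithm finds every key $a_i$ with $p_i>0$ within $4\log((m+\eta^*)/p_i)+4$ comparisons. Its expected query complexity is at most $4H(p)+4\log(m+\eta^*)+4$.
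\end{theorem}

\begin{proof}
Follow the proof of Theorem~\ref{thm:main}, taking $(X,Y)$ to be an optimal coupling of $p$ and $\pred^*$. Now $\Pr[Y\in I]=\pred^*(I)\le m\,\pred(I)\le m/2^t$, so~\eqref{eq:key} becomes $p_i\le(m+\eta^*)/2^t$. The rest is unchanged.
\end{proof}

\section{Conclusion}

The guarantee for binary search with a distributional prediction follows from one fact about one key: if it has not been found after $t$ rounds, then its probability is at most $(1+\eta)/2^t$. Inequality~\eqref{eq:key} holds in any metric space, for any set $I$ that has predicted mass at most $2^{-t}$ and contains the open ball of radius $2^t$ around the target. It may therefore be useful for other search problems whose prediction error is measured in EMD.

\begin{thebibliography}{9}

\bibitem{BY76}
J.~L. Bentley and A.~C.-C. Yao.
An almost optimal algorithm for unbounded searching.
\emph{Information Processing Letters}, 5(3):82--87, 1976.

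\bibitem{DD26}
M.~Dinitz and B.~Dong.
Tree search with distributional predictions.
arXiv:2609.32260, 2026.

\bibitem{DIL24}
M.~Dinitz, S.~Im, T.~Lavastida, B.~Moseley, A.~Niaparast, and S.~Vassilvitskii.
Binary search with distributional predictions.
In \emph{Advances in Neural Information Processing Systems 37}, 2024. arXiv:2411.16030.

\bibitem{Dong}
B.~Dong.
Sharp binary search with distributional predictions.
arXiv:2612.49837.

\bibitem{Knuth71}
D.~E. Knuth.
Optimum binary search trees.
\emph{Acta Informatica}, 1(1):14--25, 1971.

\bibitem{LV21}
T.~Lykouris and S.~Vassilvitskii.
Competitive caching with machine learned advice.
\emph{Journal of the ACM}, 68(4), 2021.

\bibitem{MSV26}
N.~Megow, C.~Stein, and J.~Verschae.
Distributionally robust search: The power of information and the limits of moments.
arXiv:2611.04559, 2026.

\bibitem{Meh75}
K.~Mehlhorn.
Nearly optimal binary search trees.
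\emph{Acta Informatica}, 5(4):287--295, 1975.

\bibitem{MV22}
M.~Mitzenmacher and S.~Vassilvitskii.
Algorithms with predictions.
\emph{Communications of the ACM}, 65(7):33--35, 2022.

\end{thebibliography}

\end{document}
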